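# Status Updates Through Multicast Networks with Foresight

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source multicasts status updates to $n$ nodes. Each update takes a fixed, uninterruptible time $c>0$ to assemble, and then reaches the nodes after i.i.d. exponential delays of rate $\lambda$. Zhong, Soljanin and Yates proposed to replace an update once the earliest $k$ nodes have it. We determine how far this scheme can be improved by a source that knows every future delay. For fixed $\lambda$ and $c$, the minimum average age of such a source lies below that of the best threshold $k$ by $(\kappa/\lambda+o(1))\,n^{-2/3}$ as $n\to\infty$. The constant $\kappa>0$ depends only on $\lambda c$. We express it through Brownian motions with parabolic drift and give an explicit formula that is accurate to within 4.1%. Knowing only the delays of the current and past updates already yields 60% of this gain. If $c$ varies with $n$, the ratio of the two ages tends to one if and only if $n\lambda c\to\infty$.

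## I. Introduction

Vehicles, sensors and cameras often send the same time-sensitive data to many receivers. The age of information at a receiver is the time elapsed since its newest update was generated [1]. A multicast source controls this age by deciding when to abandon one update and begin the next.

In [2], Zhong, Soljanin and Yates analyzed the *earliest $k$* scheme, which moves on after $k$ of the $n$ nodes acknowledge an update. For shifted exponential delays they found the best ratio $k/n$ in a large network. The analysis was later extended to priority groups [3], multiple hops [4] and deadlines [5]. In [6], optimal causal preemption for rateless multicast was formulated as a Markov decision process. For one receiver, optimal causal preemption was characterized in [7], and conditions under which a constant open-loop schedule is optimal were given in [8].

These works evaluate particular schemes or optimize over causal ones. Competitive analysis of age, as in [9], concerns scheduling users on adversarial channels. We know of no earlier lower bound for the model of [2] that allows the source to predict its links.

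In this work we ask how much any stopping rule can improve on earliest $k$, whatever feedback or prediction it uses. As in a prophet inequality [10], we reveal all delays to the source in advance. It can then skip an unfavorable update, or hold an update for a stale node that is about to receive it. For fixed $\lambda$ and a fixed, uninterruptible assembly time $c>0$, we show that the best possible gain is $(\kappa/\lambda+o(1))n^{-2/3}$, and we identify $\kappa$.

The exponent has a simple origin. Moving a stopping time by $x$ from its optimum costs about $x^2$ on average, while it exposes a fluctuation of size $\sqrt{|x|/n}$. These balance at $|x|\approx n^{-1/3}$. This is the cube-root phenomenon of Chernoff [11] and of Kim and Pollard [12], whose localization technique we use. Their theory concerns a parameter of fixed dimension. Here the source optimizes an unbounded number of stopping times, all coupled through the ages. Our main task is an expansion of the age that holds for all schedules at once.

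Sec. II describes the model. Sec. III proves the asymptotic formula and determines how small $c$ must be for foresight to save a constant fraction of the age. Sec. IV evaluates the constants, and Sec. V concludes.

## II. System Model and Metric

Update $j$ needs time $X_{ij}=c+E_{ij}$ to reach node $i$, where the $E_{ij}$ are i.i.d. exponential with rate $\lambda$. Following the first interpretation in [2], $c$ is the time to generate and assemble an update. We assume that this step cannot be interrupted. Otherwise a source with foresight could discard unfavorable updates at no cost.

A *schedule* is a sequence of finite numbers $t_j\ge0$. Update $j$ is stamped at time $T_{j-1}$ and cancelled at $T_j=T_{j-1}+Y_j$, where $Y_j=c+t_j$ and $T_0=0$. If $E_{ij}\le t_j$, node $i$ receives it at time $T_{j-1}+X_{ij}$. Waiting is included, since $t_j$ may exceed all the $E_{ij}$ and leaving a transmission on is never worse than idling.

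Let $a_{ij}$ be the age of node $i$ at time $T_{j-1}$, with $a_{i1}=0$. Then
$$a_{i,j+1}=Y_j+a_{ij}\mathbf 1\{E_{ij}>t_j\}.\tag{1}$$
The area under the age curve up to time $T_J$, averaged over the nodes, is
$$\Gamma_J=\sum_{j=1}^J\Big[\frac{Y_j^2}{2}+\frac1n\sum_{i=1}^n a_{ij}\big(c+\min(E_{ij},t_j)\big)\Big].\tag{2}$$

A source with *foresight* may choose every $t_j$ as a function of the entire array of delays. Let $\Delta_n^{F}$ be the infimum of the numbers $d$ for which such a source can achieve $\limsup_J\Gamma_J/T_J\le d$ almost surely. A lower bound on this ratio also bounds the usual upper time average of the age. The two agree for the schedules we construct, because their $Y_j$ are bounded.

The earliest $k$ scheme takes $t_j$ to be the $k$-th smallest of $E_{1j},\dots,E_{nj}$. We write $\Delta_{(k)}$ for its average age and $\Delta_n^{E}=\min_k\Delta_{(k)}$. Clearly $\Delta_n^F\le\Delta_n^E$.

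From now on $\lambda=1$. For general $\lambda$, replace $c$ by $\lambda c$ and divide all ages by $\lambda$.

## III. Age Analysis

### A. Notation

Until Sec. III-E, $c$ is fixed. The letter $K$ denotes constants that depend only on $c$, and $\|\cdot\|$ is the Euclidean norm. Let
$$p(t)=1-e^{-t},\qquad \hat\Delta(t)=1+\frac{c}{p(t)}+\frac{c+t}{2}.$$
This is the approximate age in [2, Cor. 2] at $k/n=p(t)$. It has positive second derivative, and its minimum is $\Delta^*=\hat\Delta(t^*)$, where
$$\alpha=\sqrt{c^2+2c}-c,\qquad q=1-\alpha,\qquad t^*=-\log q,\qquad y^*=c+t^*.$$
We will often use the identity $\alpha^2=2cq$.

With $H_n$ the harmonic numbers, Theorem 2 of [2] reads
$$\Delta_{(k)}=1+\frac{cn}{k}+\frac{c+H_n-H_{n-k}}2+\frac{\sum_{m=n-k+1}^n m^{-2}}{2(c+H_n-H_{n-k})}.\tag{3}$$
Since $H_n-H_{n-k}\ge-\log(1-\frac{k}{n+1})$, every $k$ has $\Delta_{(k)}\ge\frac n{n+1}\Delta^*$. Taking $k=\lceil\alpha n\rceil$ for the upper bound gives
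$$\Delta_n^E=\Delta^*+O(1/n).\tag{4}$$

Next define
$$\beta=1+\frac{y^*}2,\qquad b=1-\frac{qy^*}{\alpha}=\sum_{k\ge2}\frac{\alpha^k}{k(k+1)}\in\Big(0,\frac12\Big),\tag{5}$$
$$\sigma^2=\frac{(y^*)^2(2-\alpha)}{2c}\Big[\Big(1+\frac c\alpha\Big)^2+1+\frac c2+t^*\Big].\tag{6}$$
The series in (5) follows from $qy^*/\alpha=\alpha/2-(1-\alpha)\log(1-\alpha)/\alpha$.

For a finitely supported sequence $s$, let
$$Q(s)=\frac\beta2\sum_j s_j^2-\frac{\alpha b}2\sum_{l<j}q^{j-l-1}s_ls_j\ \ge\ \frac{\beta-b}2\|s\|^2.\tag{7}$$
The inequality uses $2s_ls_j\le s_l^2+s_j^2$. Finally, for independent two-sided standard Brownian motions $W_1,W_2,\dots$, put
$$g_L=\frac1L\,\mathrm E\max_{s\in\mathbb R^L}\Big[\sigma\sum_{j=1}^LW_j(s_j)-Q(s)\Big],\qquad \kappa=\frac1{y^*}\sup_{L\ge1}g_L.\tag{8}$$
We have $g_1>0$, and (7) shows that $\kappa$ is finite.

### B. Deterministic Schedules

Extend the i.i.d. delays to all $j\in\mathbb Z$. Extend a finite schedule $t_1,\dots,t_J$ by setting $t_j=t^*$ elsewhere, and write $\delta_j=t_j-t^*$.

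For constants $0<t_-<t^*$ and $t_+\ge t^*+1$ chosen below, define the clipped quantities
$$\hat Y(t)=c+\min(t,t_+),\qquad \hat X_{ij}(t)=c+\min(E_{ij},t,t_+),$$
$$I_{ij}(t)=\mathbf 1\{E_{ij}>\max(t,t_-),\ t\le t_+\}.$$
Let
$$F_{ilj}=\hat Y(t_l)\,\hat X_{ij}(t_j)\prod_{l<r<j}I_{ir}(t_r).$$
Clipping only lowers each factor. Iterating (1) in (2) therefore gives
$$\Gamma_J\ge\sum_{j=1}^J\frac{Y_j^2}2+\frac1n\sum_{i=1}^n\sum_{1\le l<j\le J}F_{ilj},\tag{9}$$
with equality when all $t_j\in[t_-,t_+]$.

For a deterministic schedule, $\mathrm EF_{ilj}\le K\rho^{j-l}$, where $\rho=e^{-t_-}$. Its mean clipped excess area is
$$U(\delta)=\sum_{j\in\mathbb Z}\Big[\frac{Y_j^2}2-\Delta^*Y_j+\sum_{l<j}\mathrm EF_{1lj}\Big].$$
The summand vanishes for $j\le0$ and decays geometrically for $j>J$.

**Lemma 1.** *One can choose $t_-$, $t_+$ and $\varepsilon_0>0$ so that the following hold for all $J$ and $\delta$.*

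*(a) $U(\delta)\ge\varepsilon_0\|\delta\|^2$.*

*(b) If all $t_j\in[t_-,t_+]$, then $|U(\delta)-Q(\delta)|\le K\sum_j|\delta_j|^3$.*

*(c) For every $\eta>0$ there is $r_0>0$ with the following property. Every $\delta$ splits as $\delta'+\delta''$ with disjoint supports, all nonzero entries of $\delta''$ exceed $r_0$ in absolute value, and*
$$U(\delta)\ge Q(\delta')+\varepsilon_0\|\delta''\|^2-\eta\|\delta\|^2.$$

*Proof.* We have $\sum_{l<j}\mathrm EF_{1lj}=a_j\,\mathrm E\hat X_{1j}(t_j)$, where
$$a_{j+1}=\hat Y(t_j)+a_j\,\mathrm EI_{1j}(t_j).$$
This sequence equals $a^*=y^*/\alpha$ for $j\le1$ and tends to $a^*$ as $j\to\infty$.

*(a)* We construct a potential function, first without clipping. Write $y=c+t$. For $t>0$, the map $a\mapsto a'=y+ae^{-t}$ moves $a$ toward its fixed point $\bar a(t)=y/p(t)$.

The function $\bar a$ decreases up to the positive root $t_0$ of $e^t=1+c+t$, and increases afterwards. Its minimum is $a_{\min}=e^{t_0}$. Since $\bar a'(t^*)=b/\alpha>0$, we have $t_0<t^*$. Also, $a\ge a_{\min}$ implies $a'\ge a_{\min}$ for every $t\ge0$.

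Define $h$ on $[a_{\min},\infty)$ by $h(a_{\min})=0$ and
$$h'(\bar a(t))=1+\frac c{p(t)},\qquad t\ge t_0.$$
Then $h'$ is decreasing and lies between $1$ and $\Lambda=h'(a_{\min})$. Set
$$\Phi(a,t)=a\big(c+p(t)\big)+\frac{y^2}2-\Delta^*y+h(a')-h(a).$$
For $t\ge t_0$, the identity $a-a'=ap(t)-y$ gives
$$\Phi(a,t)=y\big(\hat\Delta(t)-\Delta^*\big)+\int_{a'}^{a}\big[h'(\bar a(t))-h'(x)\big]dx.$$
The integral is nonnegative because $a'$ lies between $a$ and $\bar a(t)$.

For $t\le t_0$ we have $ae^{-t}\ge1$, so
$$\partial_t\Phi=1+y-\Delta^*+(h'(a')-1)(1-ae^{-t})\le1+y^*-\Delta^*=-\frac{cb}{\alpha}<0.$$
In this range, therefore, $\Phi\ge\psi:=(c+t_0)(\hat\Delta(t_0)-\Delta^*)>0$. The two cases show that $\Phi(a,t)$ is at least a positive constant times $(t-t^*)^2$, for all $t\ge0$ and $a\ge a_{\min}$.

Now let $\hat\Phi$ be the clipped version of $\Phi$. Take $t_-<t_0$ so small that $c+a_{\min}e^{-t_-}\ge a_{\min}$. For $t<t_-$, clipping keeps $a'\ge a_{\min}$ and lowers $a'$ by at most $at_-$. It also leaves $a'\ge a-at_-$. Hence
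$$\hat\Phi\ge\max\{\psi,\ ac-(\Delta^*)^2/2\}-\Lambda at_-.$$
For small enough $t_-$, this is at least $\psi/2$ for every $a$.

Next take $t_+$ large. For $t>t_+$ the next state is $c+t_+\ge a_{\min}$. Every state is at most $(c+t_+)/(1-\rho)$, so
$$\hat\Phi\ge \frac{y^2}2-\Delta^*y-\frac{\Lambda y}{1-\rho}\ge \frac{y^2}4.$$
Thus $\hat\Phi(a_j,t_j)\ge\varepsilon_0\delta_j^2$ in all cases. Summing over $j$ cancels the potential and proves (a).

*(b)* Put $u_j=a_j-a^*$. Add $(1+c/\alpha)(a_{j+1}-a_j)$ to the $j$-th summand of $U$, which leaves the sum unchanged. Using $\alpha^2=2cq$, we obtain
$$U(\delta)=\frac12\sum_j\Big[\delta_j^2+y^*(e^{-\delta_j}-1+\delta_j)+\alpha u_j(e^{-\delta_j}-1)\Big],$$
$$u_{j+1}=e^{-t_j}u_j+\delta_j+(1-b)(e^{-\delta_j}-1).$$
The recursion gives $|u_{j+1}|\le\rho|u_j|+K|\delta_j|$, so $\|u\|_3\le K\|\delta\|_3$. It also gives $u_{j+1}=qu_j+b\delta_j+O(u_j^2+\delta_j^2)$. Hence the sequence $u_j-b\sum_{l<j}q^{j-l-1}\delta_l$ has $\ell^{3/2}$ norm at most $K\|\delta\|_3^2$. Taylor expansion and Hölder's inequality give (b).

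*(c)* Each $\mathrm EF_{1lj}$ is a product of bounded functions of single coordinates. Each factor differs from its value at $t^*$ by at most $K|\delta_r|$, and each interior factor is at most $\rho$. For $\delta'$ and $\delta''$ with disjoint supports, the mixed second difference of this product is therefore at most
$$K\rho^{j-l}\sum_{r=l}^j|\delta'_r|\sum_{r=l}^j|\delta''_r|$$
in absolute value. Summing over $l<j$ yields
$$|U(\delta'+\delta'')-U(\delta')-U(\delta'')|\le K\sum_{l,j}\rho^{|j-l|}|\delta'_l||\delta''_j|.\tag{10}$$

Fix a small $\zeta>0$ and let $N=\lceil\zeta^{-2}\rceil$. For some $m\in\{1,\dots,N\}$, the entries in the band $\zeta^{m+1}<|\delta_j|\le\zeta^m$ have sum of squares at most $\zeta^2\|\delta\|^2$. Let $\delta''$ consist of the entries with $|\delta_j|>\zeta^m$, and let $\delta'$ consist of the rest.

By Cauchy–Schwarz, the entries $\delta'_l$ in the band contribute at most $K\zeta\|\delta\|^2$ to (10). So do the other entries of $\delta'$, since they satisfy $|\delta'_l|\le\zeta|\delta''_j|$ whenever $\delta''_j\ne0$. Applying (b) to $\delta'$ and (a) to $\delta''$ proves (c), with $K\zeta\le\eta$ and $r_0=\zeta^N$. ∎

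### C. Fluctuations of the Age

Consider node $i$ under the constant schedule $t^*$ on $\mathbb Z$. Let $A_{ir}$ be its age at the start of interval $r$. Let $B_{ir}$ be the time from the end of that interval to its next delivery. Missing update $r$ instead of receiving it adds $A_{ir}B_{ir}$ to the later area.

The variables $A_{ir}$, $B_{ir}$ and $E_{ir}$ are independent. The ratio $A/y^*$ is geometric with parameter $\alpha$. By memorylessness, $B$ has the law of $E+c\lceil E/t^*\rceil$ for a unit exponential $E$. It follows that
$$\mathrm EA^2=\frac{(y^*)^2(2-\alpha)}{\alpha^2},\qquad \mathrm EB=1+\frac c\alpha,\qquad \operatorname{Var}B=1+\frac c2+t^*.\tag{11}$$
Thus (6) says that $\sigma^2=q\,\mathrm E[A^2B^2]$.

Let $D=\lceil\log^2n\rceil$ and define the truncated weight
$$w_{ir}=\sum_{\substack{l<r<j\\ j-l\le D}}y^*\hat X_{ij}(t^*)\prod_{\substack{l<m<j\\ m\ne r}}I_{im}(t^*).$$
It is independent of $E_{ir}$ and increases to $A_{ir}B_{ir}$ as $n\to\infty$.

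For a function $f$ of one node's delays, write $\nu f=\frac1n\sum_if_i-\mathrm Ef_1$. We drop the node index inside $\nu$. The centered gain from moving stopping time $r$ by $x\ge-t^*$ is
$$G_r(x)=\nu\big[w_r\big(I_r(t^*)-I_r(t^*+x)\big)\big].$$
The next lemma holds for all schedules simultaneously. It therefore applies to schedules chosen with foresight.

**Lemma 2.** *For each large $n$ there are random variables $\mathcal E_J$, not depending on the schedule, such that $\limsup_J\mathcal E_J/J\le KD^{11}/n$ almost surely and every schedule satisfies*
$$\Gamma_J-\Delta^*T_J\ \ge\ U(\delta)-\sum_{j=1}^JG_j(\delta_j)-\frac{\|\delta\|^2}{D}-\mathcal E_J.$$
*If all $t_j\in[t_-,t_+]$, the reverse inequality holds with the last two terms added instead of subtracted.*

*Proof.* Let $f_j(t)=\sum_{l=j-D}^{j-1}F_{lj}$. At the constant schedule $t^*$, let $w_{r\mid j}$ be the derivative of $f_j$ with respect to the indicator $I_r$. Then $\sum_jw_{r\mid j}=w_r$. Define the remainder
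$$\tilde f_j(t)=f_j(t)-f_j(t^*)-\sum_rw_{r\mid j}\big(I_r(t_r)-I_r(t^*)\big),$$
and put $d_j=\sum_{r=j-D}^j\min(|\delta_r|,1)$. For a deterministic schedule,
$$|\tilde f_j|\le KD^2,\qquad \mathrm E\tilde f_j^2\le KD^4d_j^2.\tag{12}$$
To see the second bound, first replace $\hat Y$ and $\hat X$ by their values at $t^*$. This changes $\tilde f_j$ by at most $KDd_j$. What remains is zero unless at least two indicators differ from their values at $t^*$. By independence, that event has probability at most $d_j^2$.

We now bound $\nu\tilde f_j$ uniformly in the schedule. Divide $[0,t_+]$ into at most $Kn$ cells of length at most $1/n$. Add the cell $(t_+,\infty)$, on which all clipped quantities are constant, and pick one point in each cell. Since $\tilde f_j$ depends on $D+1$ coordinates, there are at most $(Kn)^{D+1}\le e^{D^2}$ grid points to consider. By (12) and Bernstein's inequality, each satisfies
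$$|\nu\tilde f_j|\le K\big(D^3d_j/\sqrt n+D^4/n\big)$$
except with probability $2e^{-2D^2}$.

For a given update, a bounded cell contains $D$ or more of the $n$ delays with probability at most $1/D!$. Suppose that this happens for no bounded cell and no update in the window. Then rounding a schedule to the grid changes the indicators of at most $D(D+1)$ nodes, and so changes $\nu\tilde f_j$ by at most $KD^4/n$.

By a union bound, outside an event $\mathcal B_j$ of probability at most $1/n$, all schedules satisfy
$$|\nu\tilde f_j|\le KD^4\Big(\frac{d_j}{\sqrt n}+\frac1n\Big)\le\frac{d_j^2}{4D^3}+\frac{KD^{11}}n.$$
On $\mathcal B_j$ we use the bound $KD^2$. Note also that $\sum_jd_j^2\le4D^2\|\delta\|^2$.

In (9), drop the nonnegative terms with $j-l>D$. Up to boundary terms of size $KD^2$, the remaining $F$-terms sum to
$$\sum_{j=1}^{J+D}\big[\mathrm Ef_j(t)+\nu f_j(t^*)+\nu\tilde f_j(t)\big]-\sum_{r=1}^JG_r(\delta_r).$$
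Here $\mathrm Ef_j(t)$ is within $K\rho^D$ of $\sum_{l<j}\mathrm EF_{1lj}$. For the reverse inequality, the dropped terms with a given $j$ total at most
$$\omega_j=\frac Kn\sum_i\sum_{l<j-D}\ \prod_{l<r<j}\mathbf 1\{E_{ir}>t_-\},\qquad \mathrm E\omega_j\le K\rho^D\le\frac1n.$$
Both inequalities therefore hold with
$$\mathcal E_J=KD^2+\Big|\sum_{j=1}^{J+D}\nu f_j(t^*)\Big|+\sum_{j=1}^{J+D}\Big(\frac{KD^{11}}n+KD^2\mathbf 1_{\mathcal B_j}+\omega_j\Big).$$
Each summand is a shift of a fixed function of the i.i.d. delays, and $\nu f_j(t^*)$ has mean zero. The ergodic theorem completes the proof. ∎

Rescale the gains as $Z_j(s)=n^{2/3}G_j(n^{-1/3}s)$. Suprema involving $Z_j$ are taken within its domain $s\ge-n^{1/3}t^*$.

**Lemma 3.** *For fixed $L$, $(Z_1,\dots,Z_L)$ converges in distribution to $(\sigma W_1,\dots,\sigma W_L)$, uniformly on compact sets. Moreover, for all $R,\varepsilon>0$,*
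$$\mathrm E\sup_{|s|\le R}Z_j(s)^2\le KR,\qquad \mathrm E\sup_{\|s\|\ge R}\Big(\sum_{j=1}^LZ_j(s_j)-\varepsilon\|s\|^2\Big)^+\le\frac{KL^2}{\varepsilon R}.\tag{13}$$

*Proof.* Up to sign, $Z_j(s)$ is $n^{-1/3}$ times a sum of $n$ independent centered copies of $w_j\mathbf 1\{E_j\in S_s\}$. Here $S_s$ is an interval adjacent to $t^*$, of probability at most $|s|n^{-1/3}$. For fixed $s$, this probability is $(q+o(1))|s|n^{-1/3}$. The intervals are nested for $s$ of one sign and disjoint for opposite signs. Hence the covariances of $Z_j$ converge to those of $\sigma W_j$.

All moments of $w_j$ are bounded uniformly in $n$. For $j\ne l$, Hölder's inequality gives
$$\operatorname{Cov}(Z_j(s),Z_l(s'))=O\big(n^{1/3}(n^{-2/3})^{3/4}\big)\to0.$$
The fourth moments of the scaled summands add up to $O(n^{-2/3})$. Lyapunov's theorem now gives joint convergence of the finite-dimensional distributions.

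For $s_1<s_2<s_3$ in a fixed compact set, the two adjacent increments involve disjoint intervals. Expanding the sums gives
$$\mathrm E\big[(Z_j(s_2)-Z_j(s_1))^2(Z_j(s_3)-Z_j(s_2))^2\big]\le K(s_3-s_1)^2.$$
This moment bound and finite-dimensional convergence to a continuous process imply the stated convergence [13, Thm. 13.5].

For the first bound in (13), symmetrize with random signs and condition on the delays. On each side of zero, nestedness makes the supremum a maximum of partial sums of independent centered terms. Doob's inequality bounds its second moment by $Kn^{1/3}\,\mathrm Ew_j^2\cdot Rn^{-1/3}$.

For the second bound, apply the first on each shell $2^mR\le\|s\|\le2^{m+1}R$. Use $(x-a)^+\le x^2/(4a)$ with $a=\varepsilon4^mR^2$, and sum over $m\ge0$. ∎

### D. Stopping with Foresight

**Theorem 1.** *In the model of Sec. II, fix $\lambda=1$ and $c>0$, and let $\kappa$ be given by (8). As $n\to\infty$,*
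$$\Delta_n^F=\Delta_n^E-(\kappa+o(1))\,n^{-2/3}.$$

*Proof.* By (4), we may replace $\Delta_n^E$ by $\Delta^*$. Throughout, $J\to\infty$ first and then $n\to\infty$.

*Lower bound.* Fix $\kappa'>\kappa$, and choose $\eta\in(0,1)$ with $(1-\eta)^{-1/3}\kappa<\kappa'$.

Write $x^{(m)}$ for the restriction of a sequence $x$ to the window $m+1,\dots,m+L$. The form $\frac1L\sum_mQ(x^{(m)})$ is obtained from $Q(x)$ by multiplying the coefficient of $x_lx_j$ by $(1-|j-l|/L)^+$. The two forms therefore differ by at most $K\|x\|^2/L$.

Combine this with (7) and with Lemma 1(c) at a sufficiently small tolerance. We obtain $L$ and $r_0>0$ such that, for all large $n$, every $\delta$ has a splitting as in that lemma with
$$U(\delta)-\frac{2\|\delta\|^2}D\ge\frac{1-\eta}L\sum_mQ(\delta'^{(m)})+\frac{\varepsilon_0}2\|\delta''\|^2.$$
Since $G_j(\delta_j)=G_j(\delta'_j)+G_j(\delta''_j)$, it follows that
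$$n^{2/3}\Big[\sum_{j=1}^JG_j(\delta_j)-U(\delta)+\frac{2\|\delta\|^2}D\Big]\le\frac1L\sum_{m=1-L}^{J-1}V_m+\sum_{j=1}^JV'_j,\tag{14}$$
where
$$V_m=\sup_s\Big[\sum_{j=1}^LZ_{m+j}(s_j)-(1-\eta)Q(s)\Big],\qquad V'_j=\sup_{|s|\ge r_0n^{1/3}}\Big(Z_j(s)-\frac{\varepsilon_0}2s^2\Big)^+.$$
These sequences are stationary and ergodic, and they do not depend on the schedule. Lemma 3 and Brownian scaling give
$$\mathrm EV_m/L\to(1-\eta)^{-1/3}g_L,\qquad \mathrm EV'_j\to0.$$
Here (13) supplies uniform integrability and removes the contribution of large $s$.

Since $T_J=y^*J+\sum_j\delta_j$, we also have
$$\kappa'n^{-2/3}\,|T_J-y^*J|\le\frac{\|\delta\|^2}D+(\kappa')^2Dn^{-4/3}J.$$
Combine this with Lemma 2, (14) and the ergodic theorem. Almost surely, every schedule satisfies
$$\liminf_{J\to\infty}\frac{\Gamma_J-(\Delta^*-\kappa'n^{-2/3})T_J}{J}\ge n^{-2/3}\big[\kappa'y^*-(1-\eta)^{-1/3}g_L-o(1)\big].$$
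The right side is positive for large $n$. Hence $\Delta_n^F\ge\Delta^*-\kappa'n^{-2/3}$.

*Upper bound.* Fix $L$ and $\eta>0$. Choose a finite set $\mathcal S=-\mathcal S\subset\mathbb R^L$ such that restricting the maximum in (8) to $\mathcal S$ lowers $g_L$ by at most $\eta$.

Divide the updates into consecutive blocks of length $L$. In each block, choose $s\in\mathcal S$ to maximize $\sum_jZ_j(s_j)-Q(s)$, breaking ties in a fixed order. Set
$$t_j=t^*+n^{-1/3}s_j.$$
For large $n$ these values lie in $[t_-,t_+]$. Lemmas 1(b) and 2 give
$$\limsup_J\frac{n^{2/3}(\Gamma_J-\Delta^*T_J)}J\le\lim_J\frac1J\Big[Q(s_1,\dots,s_J)-\sum_{j=1}^JZ_j(s_j)\Big]+o(1).\tag{15}$$
By ergodicity under shifts by $L$, the limit on the right equals the corresponding mean per update. By Lemma 3, the terms within blocks contribute at most $-g_L+\eta+o(1)$.

It remains to consider the terms of $Q$ that join different blocks. In the Brownian limit, the maximizer in each block is almost surely unique. The maximizers are independent across blocks, and they have mean zero by the symmetry $s\mapsto-s$. Thus $\mathrm E[s_ls_j]\to0$ when $l$ and $j$ lie in different blocks. The $s_j$ are bounded and the coefficients decay geometrically, so these terms contribute $o(1)$.

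Finally, $T_J/J=y^*+O(n^{-1/3})$. Therefore
$$\Delta_n^F\le\Delta^*-\frac{g_L-\eta-o(1)}{y^*}\,n^{-2/3}.$$
Since $L$ and $\eta$ were arbitrary, the theorem follows. ∎

The constant $\kappa$ is close to an explicit one. Let
$$M=\mathrm E\max_s\big[W_1(s)-s^2/2\big]=0.99619\ldots,$$
which has a known expression in Airy functions [14].

**Corollary 1.** *Let $\kappa_0=M\sigma^{4/3}/(y^*\beta^{1/3})$. For every $c>0$,*
$$\kappa_0\le\kappa\le(1-b/\beta)^{-1/3}\kappa_0<1.041\,\kappa_0.$$

*Proof.* Brownian scaling gives $g_1=M\sigma^{4/3}\beta^{-1/3}$. Together with (7), it also gives $g_L\le M\sigma^{4/3}(\beta-b)^{-1/3}$. From (5) and $c=\alpha^2/(2(1-\alpha))$,
$$\beta-9b=1+\frac\alpha2+\sum_{k\ge2}\Big(\frac14+\frac1{2k}-\frac9{k(k+1)}\Big)\alpha^k.$$
The only negative coefficients are $-1$, $-1/3$ and $-3/40$, and their sum exceeds $-3/2$. Hence $b/\beta<1/9$. The claim follows from $(9/8)^{1/3}<1.041$. ∎

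The schedule in the proof of Theorem 1 looks at most $L+D$ updates ahead. Much of its gain survives with no knowledge of later updates.

**Corollary 2.** *Fix $c>0$. For all large $n$, there is a schedule in which $t_j$ depends only on the delays of updates up to $j$, and whose average age is at most $\Delta_n^E-0.6\,\kappa\,n^{-2/3}$.*

*Proof.* Let $Z'_j$ be the conditional expectation of $Z_j$ given the delays of updates up to $j$. It has the same form as $Z_j$, with weights that increase to $A_{ij}\,\mathrm EB$. The proof of Lemma 3 applies to it, with $\sigma^2$ replaced by $\sigma^2(\mathrm EB)^2/\mathrm EB^2$.

Use the construction above with $L=1$, maximizing $Z'_j(s)-\beta s^2/2$. The first $D$ stopping times may be set to $t^*$ without changing the average age. Since $\mathrm EZ_j(s_j)=\mathrm EZ'_j(s_j)$, (15) yields any gain coefficient below
$$\kappa_0\big((\mathrm EB)^2/\mathrm EB^2\big)^{2/3}.$$
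We have $t^*\le\alpha/q=2c/\alpha$ and $c/2\le c^2/\alpha^2$, so (11) gives $\operatorname{Var}B\le(\mathrm EB)^2$. The coefficient is therefore at least $2^{-2/3}\kappa_0>0.6\,\kappa$. ∎

### E. Short Assembly Times

Skipping an update costs time $c$, so foresight should matter more when $c$ is small. The transition occurs when $c$ is comparable to $1/(n\lambda)$, the mean time from assembly to the first delivery.

**Theorem 2.** *Let $\lambda=1$ and $c=c_n>0$. Then $\Delta_n^E/\Delta_n^F\to1$ if and only if $nc_n\to\infty$. If $nc_n\to0$, the ratio tends to infinity.*

*Proof.* *Sufficiency.* Suppose $nc_n\to\infty$. By passing to subsequences, we may assume that $c_n$ has a limit in $[0,\infty]$.

For a given schedule, multiplying $c$ by $1+\varepsilon$ multiplies each of $\Gamma_J$ and $T_J$ by a factor in $[1,(1+\varepsilon)^2]$. A finite positive limit is therefore covered by Theorem 1.

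Let $c_n\to\infty$. Equation (2) gives $\Gamma_J\ge\frac32cT_{J-1}+\frac12Y_J^2\ge\frac32cT_J-\frac98c^2$, so $\Delta_n^F\ge3c/2$. Taking $k=\lceil(1-\varepsilon)n\rceil$ in (3) and letting $\varepsilon\to0$ gives $\Delta_n^E\le(3/2+o(1))c$.

Let $c_n\to0$. Taking $k=\lceil\varepsilon n\rceil$ in (3) and letting $\varepsilon\to0$ shows that $\Delta_n^E\to1$. For the lower bound, fix $\varepsilon>0$ and round every $t_j$ up to a multiple of $\varepsilon c$. This does not decrease $T_J$, and it multiplies $\Gamma_J$ by at most $(1+\varepsilon)^2$. For a deterministic rounded schedule, the product
$$\Pi=\prod_{j\le J}\prod_{i\le n}(1+\varepsilon a_{ij})^{\mathbf 1\{E_{ij}\le t_j\}}\,e^{-\varepsilon a_{ij}\min(E_{ij},t_j)}$$
has mean one, because each factor has conditional mean one.

Choose $\chi=\chi(\varepsilon)$ with $\sum_{m\ge0}e^{-\chi(1+m\varepsilon)}<1$. The sum of $\Pi e^{-\chi T_J/c}$ over all finite rounded schedules then has finite mean. Hence, almost surely, all of them satisfy $\log\Pi\le\chi T_J/c+C$ with a single finite random $C$.

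For node $i$, consider the ages $a_{ij}$ with $E_{ij}\le t_j$, together with the final age $a_{i,J+1}$. They are the lengths of the gaps into which the received time stamps divide $[0,T_J]$. They sum to $T_J$, and half their sum of squares is at most the node's area. Use $\log(1+x)\ge x-x^2/2$ for the deliveries and $x-x^2/2\le1/2$ for the final gap. This gives
$$\log\Pi\ge n\varepsilon\big(T_J-(1+\varepsilon)\Gamma_J\big)-n/2.$$
Consequently,
$$\Delta_n^F\ge\frac{1-\chi/(\varepsilon nc)}{(1+\varepsilon)^3}.$$
Letting $n\to\infty$ and then $\varepsilon\to0$ completes this case.

*Necessity.* Suppose $nc_n\to C_0<\infty$ along a subsequence. Fix $\tau>0$, and let $N_j$ count the nodes with $E_{ij}\le\tau/n$. Choose $t_j=\tau/n$ if $N_j>\tau$, and $t_j=0$ otherwise.

The intervals are i.i.d., and a node receives an update with probability $\pi=\mathrm E[N_j\mathbf 1\{N_j>\tau\}]/n$. By (1), its stationary mean age at the start of an interval is $\mathrm EY/\pi$. By (2), the average age is at most $\mathrm EY/\pi+(c+\tau/n)/2$. Thus, with $N$ Poisson of mean $\tau$,
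$$\limsup\Delta_n^F\le\frac{C_0+\tau\Pr[N>\tau]}{\mathrm E(N-\tau)^++\tau\Pr[N>\tau]}$$
along the subsequence. For large $\tau$ this is less than one, whereas (3) gives $\Delta_n^E\ge1$. If $C_0=0$ and $\tau<1$, the bound equals $1-e^{-\tau}$, which can be made arbitrarily small. ∎

## IV. Evaluation

The table evaluates Corollary 1 for $\lambda=1$. The bounds on $\kappa$ are rounded outward.

| $c$ | $\alpha$ | $\Delta^*$ | Lower bound on $\kappa$ | Upper bound on $\kappa$ |
|---|---|---|---|---|
| 0.5 | 0.618 | 2.540 | 3.63 | 3.71 |
| 1 | 0.732 | 3.525 | 3.11 | 3.20 |
| 2 | 0.828 | 5.296 | 2.97 | 3.06 |

For $\lambda=c=1$, the term $\kappa n^{-2/3}$ is about 4% of $\Delta^*$ at $n=100$ and under 1% at $n=1000$. These figures describe the leading term only, since Theorem 1 gives no explicit bound on the remainder at a given $n$.

## V. Conclusion and Future Work

For shifted exponential delays with a fixed, uninterruptible assembly time, the limiting age found in [2] cannot be lowered even with exact knowledge of all future delays. The largest possible improvement is $(\kappa/\lambda+o(1))n^{-2/3}$. As the network grows, the relative gain from foresight vanishes exactly when $n\lambda c\to\infty$.

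We have characterized $\kappa$ by a variational formula and bounded it to within 4.1%, but we do not have a closed form for it. It would also be of interest to find the limiting age when $n\lambda c$ tends to a positive constant, and to determine which other delay distributions obey the $n^{-2/3}$ law.
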